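# On the Specification Numbers Attained by Linearly Separable Boolean Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *specification number* of a linearly separable Boolean function of $n$ variables is the least number of labelled examples which distinguish it from all other such functions. Anthony, Brightwell and Shawe-Taylor showed that, for functions depending on all the variables, it lies between $n+1$ and a bound of order $2^n/\sqrt n$, and that both extremes occur. We determine how much of this range is used. For every $\varepsilon>0$ and all sufficiently large $n$, we construct functions whose specification numbers are all the integers from $n+1$ to $2^n/n^{3/2+\varepsilon}$. We then show that only $O(2^n\log^6 n/n^{3/2})$ integers occur at all. Thus the number of values taken, and the first value above $n$ which is missed, are both $2^n/n^{3/2+o(1)}$.

## 1 Introduction

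Anthony, Brightwell and Shawe-Taylor [2] found the least and the greatest number of examples which a teacher may need in order to specify a linearly separable Boolean function. Since their bounds are attained, any stronger restriction on this number must exclude values between them. In this paper we find, up to a factor $n^{o(1)}$, the point at which values begin to be excluded.

### 1.1 Definitions

Let $H_n$ be the set of linearly separable functions on $\{0,1\}^n$. We identify an example with the set of variables equal to 1 in it. For weights $a_i$ we write $a(S)=\sum_{i\in S}a_i$. Logarithms are to base 2.

An example $x$ is *essential* for $t\in H_n$ if changing the value of $t$ at $x$ alone gives another member of $H_n$. The essential examples form the *signature* $S(t)$, and the specification number is $\sigma_n(t)=\sigma(t)=|S(t)|$ (see [4] and [2, Corollary 2.12]). We call $t$ *full* if it depends on all its variables.

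A *witness* for $x$ is an affine function $w$ which vanishes at $x$, is positive on all other positive examples of $t$, and is negative on all other negative examples. An example is essential if and only if it has a witness: take a convex combination of strict representations of the two hypotheses, or, conversely, perturb the constant term. We use repeatedly the fact that, for *every* witness $w$,
$$t(y)=1,\ t(y')=0\quad\Longrightarrow\quad w(y)\ge 0\ge w(y')\ \text{ and }\ w(y)>w(y').$$

For affine functions $A_1,\dots,A_r$, we write $[\![A_1,\dots,A_r]\!]$ for $\sum_i\gamma^iA_i$, where $\gamma>0$ is so small that the sign at each example is that of the first non-zero $A_i$. The Hamming distance from $x$ is an affine function on the cube, denoted $\mathrm{dist}_x$.

### 1.2 Overview

Our main result is the following.

**Theorem 1.1** *For every $\varepsilon>0$ and all sufficiently large $n$, each integer $N$ with $n+1\le N\le 2^n/n^{3/2+\varepsilon}$ is the specification number of a full hypothesis in $H_n$.*

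The exponent $3/2$ cannot be lowered.

**Theorem 1.2** *For $n^{-2}\le\rho\le1$, the number of $t\in H_n$ with $\sigma_n(t)\ge\rho2^n$, counted up to permutation and negation of variables, is at most $2^{O(\rho^{-2/3}\log^4n)}$. Consequently $\sigma_n$ takes only $O(2^n\log^6n/n^{3/2})$ values.*

So, for fixed $\varepsilon>0$ and large $n$, no value between $n+1$ and $2^n/n^{3/2+\varepsilon}$ is missed, while only $2^{o(n)}$ values occur above $2^n/n^{3/2-\varepsilon}$.

Section 2 gives some operations for adding and multiplying specification numbers. Section 3 contains the construction and the proof of Theorem 1.1. Section 4, which can be read independently, proves Theorem 1.2.

### 1.3 Related Work

The bound $\sigma_n(t)\ge n+1$ is due to Hu [7]. The maximum $\binom{n+1}{\lfloor(n+1)/2\rfloor}$ for full hypotheses is from [2], where it is also shown that each irrelevant variable doubles the specification number.

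Later work has concentrated on the minimum and the mean. Lozin *et al.* [9, 10] found non-nested hypotheses attaining the minimum and studied operations which preserve it. Anthony [1], regarding essential examples as facets of a cone, bounded the mean by $2n$, and Xie [15] showed that the mean is $2n-o(1)$. We know of no earlier determination of the order of the first missing value or of the number of values. An analogous question, on the possible sizes of intersections of the cube with subspaces, is studied by Melo and Winter [11] and by Groenland and Johnston [6].

We borrow several ideas. Lemma 3.5 adapts the convexity argument of Behrend [3]. Packing several equations into the digits of one is familiar from reductions to the knapsack problem [8]. Section 4 begins by refining the antichain argument of [2], with Sperner's theorem replaced by results of Stanley [14] and of Sárközy and Szemerédi [12].

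## 2 Combining Hypotheses

The *excess* of $t\in H_n$ is $\sigma_n(t)-n-1$. Part (i) of the next lemma is known (compare [2, Theorem 2.10] and [1, 10]).

**Lemma 2.1** *Let $t\in H_n$ and $t'\in H_{n'}$ be full, and let $k\ge2$ and $r=\lceil\log k\rceil$. There are full hypotheses*

*(i) in $H_{n+1}$, with the same excess as $t$;*

*(ii) in $H_{n+n'+1}$, whose excess is the sum of the excesses of $t$ and $t'$;*

*(iii) in $H_{n+2r}$, with specification number between $k\sigma(t)$ and $k\sigma(t)+4^r$.*

**Proof:** We may take $t,t'$ increasing, with strict affine representations $w,w'$. The hypotheses below are full and increasing, so all their witnesses have positive weights. Put $w^*(y,u)=w(y)-(1-u)w(\mathbf 1)$.

(i) The function $w^*$ represents $t\wedge u$ except at $(\mathbf 1,0)$, for which it is a witness. No other $(y,0)$ is essential, and $(y,1)$ is essential exactly when $y\in S(t)$.

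(ii) Take the hypothesis represented by $[\![w^*(y,u),w'(y')]\!]$. Replacing $w'$ by a witness shows that $(\mathbf 1,y',0)$ is essential for $y'\in S(t')$. Replacing $w$ by a witness, and $w'$ by $w'-uw'(\mathbf 0)$, shows that $(y,\mathbf 0,1)$ is essential for positive $y\in S(t)$. Similarly $(y,\mathbf 1,1)$ is essential for negative $y\in S(t)$.

By positivity of the weights and restriction of witnesses, there are no other essential examples with $u=1$ or $y=\mathbf 1$. In any witness each variable of $y$ outweighs all those of $y'$ together, because $t$ is full. Hence an example $(y,y',0)$ with $y\ne\mathbf 1$ has smaller value than the negative example $(\mathbf 1,\mathbf 0,0)$, and is not essential. The specification number is therefore $\sigma(t)+\sigma(t')$.

(iii) Let $u,u'$ be $r$-bit numbers and take $[\![u+u'-k+1,\,w]\!]$. For each of the $k$ solutions of $u+u'=k-1$, the example $(u,u',y)$ is essential exactly when $y\in S(t)$. To obtain a witness, replace $w$ by a witness for $y$ and append $\pm\mathrm{dist}_{(u,u',y)}$. Any other pair $(u,u')$ occurs in at most one essential example, since $y$ must be $\mathbf 0$ in a positive one and $\mathbf 1$ in a negative one. $\square$

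Let $\nu(e)$ be the least number of variables of a full hypothesis with excess $e$.

**Lemma 2.2** *For all integers $e\ge0$, $\nu(e)=O(\log(e+2))$.*

**Proof:** Consider the weights $(4,3,3,2,2)$ with threshold 8. The three examples of weight 8 and the four of weight 7 are essential: move the threshold onto the example and break ties by distance from it. Comparing these examples gives $w_1>w_2,w_3>w_4,w_5>0$ in every witness. So each other minimal positive example has larger value than $\{2,3,4\}$ or $\{2,3,5\}$, and each other maximal negative example has smaller value than $\{1,2\}$. This hypothesis therefore has excess 1.

Start from a single variable and apply (i), and (iii) with $k=2$. By induction, each $N\ge2$ is the specification number of a full hypothesis of $O(\log N)$ variables. For $N=e+2$ its excess falls short of $e$ by $O(\log N)$. By (ii), each missing unit can be supplied with six further variables. $\square$

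## 3 The Construction

### 3.1 Introduction

Most of this section is devoted to the following approximate form of Theorem 1.1.

**Proposition 3.1** *There is an absolute constant $C$ with the following property. Let $d$ be a sufficiently large integer, let $\delta=1/d$, and let $n$ be sufficiently large in terms of $d$. Then there is $M_n$, with*
$$2^nn^{-3/2-C\delta}\le M_n\le 2^nn^{-3/2},$$
*such that every real number in $[(1-n^{-2\delta})M_n,\,M_n]$ is within $n^{C\delta}$ of the specification number of a full hypothesis in $H_n$.*

We use one fixed system of integer weights of size $n^{1+O(\delta)}$. About $2^nn^{-3/2-O(\delta)}$ examples lie at a central threshold, and these supply most of the signature. A few control variables can switch to much lower thresholds, where the ties correspond to a prescribed list of linear inequalities. By changing how these ties are broken, we remove central examples from the signature, in batches of all sizes.

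Throughout, constants implied by $O(\cdot)$ are absolute. We write $\tilde O(x)$ for $x$ times a quantity bounded by a power of $\log n$, where the power may depend on $d$. Let $C_0$ be the absolute integer constant of Lemma 3.11(ii), whose value is not affected by the following choices. Put
$$L=\lceil\log n\rceil,\quad h=\lceil\delta L\rceil,\quad U=C_0d,\quad K=U+4,\quad s=\lceil 8L/2^K\rceil,\quad m=\lceil n/2+n^{1-\delta/2}\rceil .$$

### 3.2 A system of inequalities

We introduce the following disjoint sets of variables.

* A *chain* of $m$ variables, cut into *blocks* $B_1=\emptyset,B_2,\dots,B_J$. When $k>0$ variables remain, the next block takes $\min\{k,\lceil100L/\log(2m/k)\rceil\}$ of them. Since $\sum_{k\le m}\log(2m/k)\le 2.45m$, we have $m/(100L)\le J\le m/(40L)$.
* *Spurs* $R_1,\dots,R_J$, with $|R_j|=h+\lceil2\log j\rceil\le3L$.
* *Units* $0,\dots,J+1$. For each $\omega\in\{0,1\}^K$, a unit has an *upper cell* of $s$ variables and a *lower cell* of $s+1$ variables. A unit thus has at most $17L$ variables.
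* *Pads* $A_1,\dots,A_U$ of $h$ variables each, *selectors* $y_0,\dots,y_U$, and three variables $f,g,g'$.
* A *dial* of $2h$ variables. For $0\le I<4^h$, let $V_I$ be the subset of the dial with binary value $I$.

An *upper quarter* is a union of $2^{K-2}$ upper cells of one unit, and *lower quarters* are defined similarly. An upper quarter has at least $2L$ variables.

The $i$th *register* of a unit is the union of its cells, of both sorts, with $\omega_i=1$. We name distinct registers $X_j$ in unit $j$ (for $0\le j\le J$) and $X'_j,T_{j,0},\dots,T_{j,U},T_{j,*}$ in unit $j+1$ (for $1\le j\le J$). Put
$$G_{j,u}=R_j\cup\{g',y_u\}\cup A_1\cup\dots\cup A_u .$$

A *programme* $D$ is a choice of integers $D_{j,u}\in[1,4^h-1]$ for $1\le j\le J$ and $0\le u\le U$. We always set $D_{j,*}=\min\{j-1,4^h\}$, so that these entries take every value from $0$ to $4^h$.

The unknowns of our system are a weight $p_i$ for each variable, and constants $\psi_+,\psi_-,\psi_\circ$ and $\psi_I$ ($0\le I<4^h$), where $\psi_I$ must be an affine function of $I$. For all upper quarters $\Omega$, lower quarters $\Omega'$, and all $j,u,I$, we require
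$$p(\Omega)+\psi_+>0,\quad \psi_+<0,\quad p_f+\psi_+<0,\quad p(\Omega')+\psi_-<0,\quad p_f+\psi_->0; \tag{1}$$
$$p(X_{j-1}\cup X_j'\cup B_j)+\psi_\circ>0,\quad p(X_j\cup X_j')+\psi_\circ<0,\quad p(X_j\cup X_j'\cup\{g\})+\psi_\circ<0; \tag{2}$$
$$p(T_{j,u}\cup X_0\cup\{g\})+\psi_I\ \text{ is positive if } I<D_{j,u}\text{ and negative otherwise}; \tag{3}$$
$$p(T_{j,u}\cup X_j\cup G_{j,u}\cup V_I)+\psi_I>0. \tag{4}$$
The value $u=*$ is included in (3) only. Each inequality in (2)–(4) involves exactly two registers. A common shift of all the register weights can therefore be absorbed in the constants.

A set $x$ of variables is *usable* if it contains no upper quarter, or if it meets every lower quarter. It is *caught* by $D$ if $g\notin x$ and
$$x\supseteq B_1\cup\dots\cup B_j\cup G_{j,u}\cup V_I\quad\text{for some } j,\ u\ne *\text{ and } I\ge D_{j,u}.$$
We say that $p$ *conforms* to $x$ if $p_i\le0$ on $x$ and on the lower cells, and $p_i\ge0$ off $x$ and on the upper cells.

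**Lemma 3.2** *Let $x$ be usable, and let a real number $r(T)$ be given for each register $T$. Then there are weights on the units, conforming to $x$, such that $p(T)-r(T)$ is the same for all $T$.*

**Proof:** Suppose that $x$ contains no upper quarter. In a given unit, call $\omega$ live if its upper cell is not contained in $x$. Fewer than $2^{K-2}$ points are not live. An open halfspace whose boundary passes through the centre of $\{0,1\}^K$ contains at least $2^{K-2}$ vertices, and hence a live one. So the vectors $\omega-\frac12\mathbf 1$, for live $\omega$, positively span $\mathbf R^K$.

Write the prescribed vector as a non-negative combination of these. By adding non-negative combinations equal to zero, we may make the sum of the coefficients the same number $2\Lambda$ in every unit. Place each coefficient on a variable outside $x$ in the corresponding upper cell. Then $p(T)=r(T)+\Lambda$.

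In the other case use the lower cells which meet $x$, with signs reversed. $\square$

**Lemma 3.3** *If $x$ is usable and not caught by $D$, then (2)–(4) have a solution conforming to $x$, with $p_f=\psi_+=\psi_-=0$.*

**Proof:** Give weight $4^h$ to those variables outside $x$ which belong to the chain, spurs, pads or dial, or are selectors or $g'$. Let $p_g=-4^h$ if $g\in x$. All other weights outside the units are 0. With $\gamma=1/(4J)$, put $\psi_\circ=0$, $\psi_I=-I$ and
$$r(X_j)=p(B_1\cup\dots\cup B_j)-j\gamma,\qquad r(X'_j)=-r(X_j)-\gamma/2,\qquad r(T_{j,u})=D_{j,u}-\tfrac12-p_g .$$
With these register weights, (2) and (3) hold. The left side of (4) is
$$D_{j,u}-I-\tfrac12-j\gamma-p_g+p(B_1\cup\dots\cup B_j\cup G_{j,u}\cup V_I).$$
If $I<D_{j,u}$, this is at least $1/4$. Otherwise, since $x$ is not caught, the last two terms contribute at least $4^h$, and it is again positive. Now apply Lemma 3.2 and absorb the shift. $\square$

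If $x$ contains no upper quarter, then (1) has the *basic solution* $p^x$. This has weight 1 on the upper-cell variables outside $x$, $p_f=\frac14$, $\psi_+=-\frac12$, $\psi_-=-\frac18$, and all else zero. Adding to $p^\emptyset$ a large multiple of the solution in Lemma 3.3 for $x=\emptyset$ solves the whole system.

Call an inequality *critical* if it can be made an equality while all the others hold strictly.

**Lemma 3.4** *For every programme, the following are critical: the inequalities in (1) which involve quarters, all those in (2) and (4), and those in (3) with $I\in\{D_{j,u}-1,D_{j,u}\}$.*

**Proof:** For an upper quarter $\Omega$, alter $p^\emptyset$ by giving weight 2 to the upper-cell variables outside $\Omega$ and setting $\psi_+=-|\Omega|$. Add a large multiple of the solution in Lemma 3.3 for the set of all variables, which vanishes on the upper cells.

For a lower quarter $\Omega'$, alter $p^\emptyset$ by giving weight $-1$ on $\Omega'$ and $-2$ on the other lower-cell variables, and setting $\psi_-=|\Omega'|$. Then use Lemma 3.3 with $x=\emptyset$ in the same way.

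For the remaining inequalities we may treat the register weights as free. Indeed, we can realise them by Lemma 3.2 with $x=\emptyset$ and then add $p^\emptyset$, which secures (1) and raises all registers equally. Start from the formulae for $r$ and $\psi$ in the last proof, with all weights outside the units zero except for a large $p_{g'}$.

For (3), change $r(T_{j,u})$ by $\pm\frac12$. For (2), take $p_g=\pm\gamma/4$ and move $r(X_j')$ until the chosen inequality is tight. For (4), give a large negative weight to $R_j$, to $y_u$ and to each member of $V_I$, and a large positive weight to each other dial variable. The chosen inequality then has strictly the smallest left side in (4), and $p_{g'}$ can be chosen to make this zero. $\square$

### 3.3 Weights and thresholds

We now turn the system into a hypothesis. We add a set of *ballast* variables, as many as will bring the final number of variables to $n$. The spurs and units have at most $0.51m$ variables in all, and everything else outside the chain will amount to $o(n)$. So there are at least $n/5$ ballast variables.

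From now on the word *cell* also covers each block, spur and pad, the ballast, and each of the singletons $y_u,f,g,g'$.

Each inequality has one of five *kinds*, numbered $0,\dots,4$: it involves $\psi_+$, $\psi_-$ or $\psi_\circ$, or it belongs to (3) or (4). Its *stem* consists of its kind and its set of variables outside the dial. This set is a union of cells. Its *tip* consists of its kind, its set of dial variables, and the subscript $\lambda$ of its constant. The inequalities correspond exactly to the pairs formed by a stem and a tip of the same kind.

Choose distinct points $v_1,\dots,v_{J+1}$ in $\{0,\dots,\lceil n^\delta\rceil\}^d$ along a path in the grid. The cells $B_j$, $R_j$ and those of unit $j\ge1$ are *located* at $v_j$. The *label* of a located cell consists of $v_j \bmod 3$ and its role (block, spur, or upper or lower cell with index $\omega$). Every other cell has a label of its own and is assigned $v=0$. The number of labels is bounded in terms of $d$. For a variable $i$ in a cell, let
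$$\phi(i)=(\text{indicator vector of the label},\ v,\ \|v\|^2).$$

**Lemma 3.5** *If $S$ is the set of a stem and $S'$ is a set of cell variables with $\phi(S')=\phi(S)$, then $S'=S$.*

**Proof:** The two sets have equally many variables of each label, so they agree on cells with labels of their own. The located cells of $S$ all lie within distance 1, in each co-ordinate, of some $v_j$. The sum of $\|v-v_j\|^2$ over the located variables is determined by $\phi$, and so is the same for $S$ and $S'$.

Each location used by $S$ is the unique nearest point to $v_j$ in its class modulo 3. Hence the variables of $S'$ with a given label lie in the cell of $S$ with that label, and they fill it. $\square$

Introduce a variable, called a *head*, for each stem and each tip. Let $\phi^*$ be the co-ordinatewise maximum of $\phi$ over the stems. Number the subscripts by $\#I=I$, giving $+,-,\circ$ the next three integers. Assign vectors as follows, where $k$ denotes a kind.

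| Variable | Vector |
|---|---|
| cell variable $i$ | $(\phi(i),0,0,0,0,0)$ |
| dial variable of value $2^i$ | $(0,2^i,0,0,0,0)$ |
| head of stem $(k,S)$ | $(\phi^*-\phi(S),0,1,0,k,0)$ |
| head of tip $(k,V_I,\lambda)$ | $(0,4^h-I,0,1,4-k,\#\lambda)$ |

By Lemma 3.5, a set of these variables has sum $\tau_\lambda=(\phi^*,4^h,1,1,4,\#\lambda)$ if and only if it consists of the variables and the two heads of an inequality with subscript $\lambda$.

Let $Y$ be the least power of 2 which is at least $L^4$. Read each vector as an integer *code* $b$ in mixed radix. The radix of a co-ordinate is one more than $Y$ times its largest entry in any variable or any $\tau_\lambda$, so that no carries occur in a sum of at most $Y$ codes. The least significant places go to the dial co-ordinate and to the labels of pads and selectors. The variables concerned then have codes $\tilde O(4^h)$.

The $d$ location co-ordinates together contribute a factor $\tilde O(n)$. So the largest code $b_{\max}$, including those of the $\tau_\lambda$, is at most $n^{1+O(\delta)}$.

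The *main variables* and their weights $a_i$ are as follows, where $Z$ and $W$ are defined below.

| Variables | Weights |
|---|---|
| cell and dial variables | $\mu_iZ+2Yb_i+1$ |
| heads | $Z+2Yb_i$ |
| a binary *counter* $q$ | $1,2,4,\dots,W/2$ |
| two small counters $q',q''$ | $1,2,4,\dots,Y$ each |
| two *ladders* | each has a pair $W/4,\ W/4+2^i$ whenever $Y\le2^i<W$ |
| a *tuner* | a pair $(2i+2)Z,\ (2i+2)Z+2^i$ whenever $1\le2^i\le Z$ |
| $E$ *margin* variables | $0$ |

Here $E$ is a sufficiently large absolute constant. We take $\mu=0$ on the pads, selectors and dial, and $\mu_f=|\Omega|+1$, $\mu_{g'}=200L$, $\mu_g=200L+1$. Elsewhere $\mu=1$, except on some ballast variables, which have $\mu=2$.

The pads, selectors, dial, small counters and margin variables are *light*. Their total weight $\xi$ is $\tilde O(4^h)$. The other main variables outside the counter $q$ are *heavy*. The heads and the variables with $\mu=1$ are *ordinary*.

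Let $Z$ be the least power of 2 exceeding $n^\delta\max\{2Y^2b_{\max},\,n\xi\}$, and $W$ the least power of 2 which is at least $L^2Z$. Then $W=n^{1+O(\delta)}$. Ordinary weights lie in $[Z,(1+n^{-\delta})Z]$, and heavy weights lie in $[Z,3W/4]$. For $G=G_{j,u}\cup V_I$ we have
$$a(\Omega)<a_f<a(\Omega'),\qquad a(B_i),\ a_{g'},\ a(G\setminus\{g'\})\ \le\ a_g\ \le\ a(G)<W/2. \tag{5}$$
By choosing one variable from each pair, the tuner gives $2Z$ consecutive integers. In the same way a ladder gives a constant $W_0=O(LW)$ plus any multiple of $Y$ in $[0,W)$.

Put
$$\Pi_j=B_1\cup\dots\cup B_j\cup R_j\cup\{g'\},\qquad \Theta=a(\Pi_J).$$
If all the ballast had $\mu=1$, the total weight $a_{\rm tot}$ would fall short of $2\Theta$ by $(2+o(1))n^{1-\delta/2}Z$. We give $\mu=2$ to just enough ballast variables to make
$$Z/2\le a_{\rm tot}+1-2\Theta<3Z/2. \tag{6}$$
The central threshold $\theta$ is an integer in $[\Theta,\Theta+Z)$, to be chosen in Section 3.5.

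There are five *groups* of main variables: the low bits of $q$ (of weight below $Y$), its middle bits (of weight in $[Y,Z)$), $q'$, $q''$, and the tuner. Within a group the weights are distinct. We add a control bit for each of the seven sorts of *layer* in the next table, and a $2h$-bit control word $I$.

| Layer | Threshold | Groups allowed to be non-empty |
|---|---|---|
| central | $\theta$ | all |
| $\alpha$ | $2Y-1$ | all but the tuner |
| $\beta$ | $2W_0+W-Y$ | middle bits |
| $\lambda=+,\ -,\ \circ$ or $I$ | $W/8+2Yb(\tau_\lambda)+Y-1$ | low bits |

An example is *admissible* if exactly one of the seven bits is 1, the control word is zero unless the sort is $I$, and the last column is respected. For each group $\Gamma$, and for the control word, we add binary slack bits and express the restriction as the equation
$$|x\cap\Gamma|+\mathrm{slack}_\Gamma=|\Gamma|\cdot(\text{sum of the control bits which allow }\Gamma).$$
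Admissibility includes these equations, which determine the slack bits. There are $2h+O(\log L)$ control and slack bits in all.

Combining all the equations by $[\![\,\cdot\,]\!]$ gives an affine function $F$ which vanishes exactly on the admissible examples. It involves the main variables only through the numbers $|x\cap\Gamma|$. Every grouped, control or slack variable has a non-zero coefficient in $F$.

Let $\ell(x)$ be $a(x)$ minus the threshold of the layer of $x$. This extends to an affine function. A *tie* is an admissible example with $\ell=0$.

**Lemma 3.6** *Ties in layers $\alpha$ and $\beta$ contain no cell or dial variables. Apart from the free choice of margin variables, the ties in a layer $\lambda$ correspond one-to-one to the inequalities with subscript $\lambda$. The cell and dial variables of such a tie are those of its inequality.*

**Proof:** The claim for $\alpha$ follows from the sizes of the weights. The thresholds of layers $\beta$ and $\lambda$ are $O(L^3Z)$, so their ties contain fewer than $Y$ variables with codes. The claim for $\beta$ now follows on reducing modulo $Y$.

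In layer $\lambda$, the ladder variables are too heavy to occur. Suppose a tie has $k$ cell and dial variables. Reducing modulo $Z$ gives
$$(q\bmod Y)+k+2Y\textstyle\sum b_i=2Yb(\tau_\lambda)+Y-1,$$
because both sides are less than $Z$. Hence $\sum b_i=b(\tau_\lambda)$, and the vectors sum to $\tau_\lambda$. Conversely, the variables and heads of an inequality weigh $O(LZ)$, and exactly one choice of the low and high bits of $q$ completes them to a tie. $\square$

We define $t_D$ to be given by the sign of $F$ if $F\ne0$, and otherwise by the sign of $\ell$ if $\ell\neq0$. The ties are labelled as follows.

* Central ties are positive.
* A tie in layer $\alpha$ or $\beta$ is positive if and only if it contains a margin variable.
* Any other tie has the sign demanded by its inequality.

Every non-central layer has ties of both signs. For the layers $I$, this follows from (4) and $D_{1,*}=0$.

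Let $z$ be the central control bit. Let $\zeta$ be the number of margin variables present, reduced by $\frac12$ in layers $\alpha$ and $\beta$. Given $(p,\psi)$, let $\tilde p$ be the affine function equal to $p(x)+\psi_\lambda$ in layer $\lambda$ and to $p(x)$ in the other layers, where $p_i=0$ for variables not in the system. If $(p,\psi)$ solves (1)–(4), then
$$[\![F,\ell,z,\tilde p,\zeta]\!] \tag{7}$$
represents $t_D$. Thus $t_D\in H_n$.

### 3.4 Signatures

Let $w$ be any witness for an example of $t_D$. For a set $x$ of main variables, let $\pi(x)$ be the value of $w$ at the corresponding admissible example of the central layer, normalised so that $\pi(\emptyset)=0$. Then $\pi$ is a sum of one function for each group and a linear function of the ungrouped variables. On each layer, $w$ equals $\pi$ plus a constant.

We call an admissible example *central* if it is in the central layer and has weight $\theta$ or $\theta-1$.

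**Lemma 3.7** *The hypothesis $t_D$ is full. With $\tilde O(4^h)$ exceptions, its essential examples are ties or central examples.*

**Proof:** We first show that $\pi(x)>\pi(x')$ whenever $a(x)>a(x')$, the two sets differ in at most $\sqrt n$ variables, and they agree on the tuner or on the whole counter $q$.

The difference $\pi(x)-\pi(x')$ is unchanged if we make the same alteration to both sets, on groups and ungrouped variables where they agree. Remove all such common variables, which leaves weight $o(\theta)$. Then add common ordinary variables, and finally set the tuner or the counter, so as to make $a(x)=\theta$. In the central layer $x$ is now positive and $x'$ negative, which proves the claim.

The same argument shows that each ungrouped variable of positive weight is relevant. The margin variables are relevant in layer $\alpha$. Finally, take two oppositely labelled ties which differ only in a margin variable. Changing in both a variable which occurs in $F$ gives them the same label. So $t_D$ is full.

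Consider an admissible example in the central layer with weight above $\theta$. Its weight can be reduced by exactly 1, either by decreasing $q$, or by removing an ordinary variable and increasing $q$. By the claim, every witness is strictly positive at the example, so it is not essential. Weights below $\theta-1$ are treated similarly.

In any other layer, the tuner is empty and examples with $\ell\le0$ have $O(Y)$ variables. An example with $\ell<0$ is excluded by comparison with a negative tie. An example with $\ell>0$ is excluded by comparison with a positive tie if it has at most $\sqrt n/2$ variables, and otherwise by removing an ungrouped heavy variable.

By the claim again, a positive inadmissible essential example contains no ungrouped main variable of positive weight, and meets each group in its lightest members. The dual statement holds for negative ones. Such an example is determined by its label, its control, slack and margin bits, and the five numbers $|x\cap\Gamma|$. $\square$

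Let $\eta>0$ be the least coefficient in $w$ of a margin variable. We write $\approx$ for equality up to $O(\eta)$, where the implied constants do not depend on $E$. Let $\kappa(q)$ be the value of $\pi$ on the counter alone. For a set $S$ of cell and dial variables with $a(S)<W$, put
$$\bar w(S)=\pi(S)-\kappa(a(S)).$$

**Lemma 3.8** *We have $\kappa(u+v)\approx\kappa(u)+\kappa(v)$ for non-negative integers with $u+v<W$. There are numbers $\Psi_\lambda$ such that $w\approx\bar w(S)+\Psi_\lambda$ at the margin-free tie of any inequality with set $S$ and subscript $\lambda$.*

**Proof:** At every margin-free tie of layer $\alpha$ or $\beta$, the value of $w$ lies in $[-\eta,0]$. For $u+v<2Y$, compare the ties $(q,q',q'')=(u+v,0,r)$ and $(u,v,r)$ of layer $\alpha$, where $r=2Y-1-u-v$. Up to $\eta$, the difference $\kappa(u+v)-\kappa(u)$ depends only on $v$, and so it is $\approx\kappa(v)$.

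The same argument in layer $\beta$, with the ladders in place of $q'$ and $q''$, deals with multiples of $Y$. The general case follows by adding the low and high parts separately, with at most one carry, since $\kappa(u)=\kappa(u\bmod Y)+\kappa(u-(u\bmod Y))$ exactly.

In layer $\beta$ a head $i$ can be exchanged for the counter value $a_i$, so $\pi(\{i\})\approx\kappa(a_i)$. Hence $\pi$ at the tie in question is $\approx\bar w(S)+\kappa(\text{threshold of layer }\lambda)$. $\square$

It follows that $\bar w(S\cup S')\approx\bar w(S)+\bar w(S')$ for disjoint sets of total weight below $W$. Also, the tie of a negative inequality stays negative when all $E$ margin variables are added. So if $S$ and $S'$ are the sets of a positive and a negative inequality, with subscripts $\lambda$ and $\lambda'$, then
$$\bar w(S)+\Psi_\lambda-\bar w(S')-\Psi_{\lambda'}\ \ge\ E\eta-O(\eta). \tag{8}$$

**Lemma 3.9** *The number of essential ties outside the central layer varies by at most 3 as $D$ varies.*

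**Proof:** In layers $\alpha$ and $\beta$, a tie $x$ is essential exactly when it has at most one margin variable. For a witness, replace $\zeta$ in (7) by $\zeta-\zeta(x),\ \pm\mathrm{dist}_x$. The other ties are excluded because margin variables have positive coefficients in every witness.

For the same reason, at most one tie of each inequality is essential. It has no margin variables if the inequality is positive, and all of them if it is negative. If the inequality is critical, this tie $x$ is essential. For a witness, use in (7) the $(p,\psi)$ which makes the inequality tight, and subtract $\zeta(x)$ from $\zeta$ outside layers $\alpha$ and $\beta$.

Apply (8) to the inequalities (3) with $D_{j,*}=I+1$. This gives $\Psi_I-\Psi_{I+1}\ge E\eta-O(\eta)$. Hence, for fixed $j,u$ and fixed margin variables, every witness strictly decreases with $I$ along the ties of (3). Only those with $I\in\{D_{j,u}-1,D_{j,u}\}$ can be essential.

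By Lemma 3.4, each entry of the programme therefore accounts for exactly two essential ties of (3). The status of every other inequality is independent of $D$, except possibly for the three in (1) which involve no quarter. $\square$

For a central example $x$, let $\hat x$ be its set of main variables if $x$ is positive, and the complementary set of main variables if $x$ is negative. Then $a(\hat x)$ is $\theta$ or $\theta'=a_{\rm tot}+1-\theta$ respectively. Call $x$ *viable* if it is essential for at least one programme.

**Lemma 3.10** *(i) A central example $x$ is essential for $t_D$ if and only if it is viable and $\hat x$ is not caught by $D$.*

*(ii) It is essential for $t_D$ if $\hat x$ is not caught by $D$ and contains neither $f$, nor a margin variable, nor an upper quarter.*

**Proof:** Let $w$ be a witness for $x$ under some programme $D'$, and let $\hat q$ be the counter value in $\hat x$. Let $S\subseteq\hat x$ and $S'$, disjoint from $\hat x$, be sets of cell and dial variables, each of weight below $W/2$. Then
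$$\bar w(S)\le\bar w(S')+O(\eta)\quad\text{if}\quad\begin{cases}\hat q<W/2\text{ and }a(S)\ge a(S'),\ \text{ or}\\ \hat q\ge W/2\text{ and }a(S)\le a(S').\end{cases} \tag{9}$$
Indeed, in either case we may replace $S$ by $S'$ in $\hat x$ and add $a(S)-a(S')$ to $\hat q$. This gives a central example with the same label as $x$. Comparing the value of $w$ there with $w(x)=0$, and using Lemma 3.8, gives (9) for either label.

*The set $\hat x$ is usable.* By (1) and (8), each of $\bar w(\Omega)$, $\bar w(\Omega)-\bar w(f)$ and $\bar w(f)-\bar w(\Omega')$ is at least $E\eta-O(\eta)$. Now apply (5) and (9). If $\hat q<W/2$, or if $\hat q\ge W/2$ and $f\notin\hat x$, then $\hat x$ contains no upper quarter. If $\hat q\ge W/2$ and $f\in\hat x$, then $\hat x$ meets every lower quarter.

*The set $\hat x$ is not caught by $D'$.* Suppose it is caught through $(j,u,I)$, and put $G=G_{j,u}\cup V_I$. Apply (8) to (2) for the indices $1,\dots,j$, and to (4) and (3) for $(j,u,I)$. On adding, the registers cancel, and since $B_1=\emptyset$ we obtain
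$$\sum_{i=2}^j\bar w(B_i)+\bar w(G)-\bar w(g)-j\max\{0,\bar w(g)\}\ \ge\ (j+1)\big(E\eta-O(\eta)\big).$$
If $\hat q<W/2$, then (9) gives $\bar w(B_i)\le O(\eta)$ and $\bar w(G)\le\bar w(g)+O(\eta)$. If $\hat q\ge W/2$, it bounds each of $\bar w(B_i)$, $\bar w(G\setminus\{g'\})$ and $\bar w(g')$ by $\bar w(g)+O(\eta)$. In both cases the left side is at most $O(j\eta)$, which is a contradiction for large $E$. This proves necessity in (i).

Now suppose that $\hat x$ is not caught by $D$. Take $(p,\psi)$ from Lemma 3.3 for $\hat x$ and $D$, and consider
$$[\![F,\ \ell-\ell(x)z,\ \tilde p-\tilde p(x)z,\ w]\!].$$
The first two terms decide all examples correctly, except the non-central ties and the central examples with the same label as $x$. The third term strictly decides the ties of (2)–(4). On the remaining examples it is zero or has the correct sign, because $p$ conforms to $\hat x$. The labels of these examples do not depend on the programme, so $w$ decides all of them except $x$ correctly. We thus have a witness for $x$ under $D$.

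For (ii), use the same function with $w$ replaced by the three terms $\tilde p^{\hat x}-\tilde p^{\hat x}(x)z,\ \ \zeta-\zeta(x)z,\ \ \pm\mathrm{dist}_x$, where $p^{\hat x}$ is the basic solution. $\square$

Let $\chi(D)$ be the number of viable $x$ for which $\hat x$ is caught by $D$. Lemmas 3.7, 3.9 and 3.10 give
$$\big|\sigma(t_D)-(M-\chi(D))\big|\le\tilde O(4^h), \tag{10}$$
where $M$, which is independent of $D$, is the number of viable examples plus the number of essential non-central ties for one fixed programme.

### 3.5 Counting central examples

For an interval $\Xi$, let $N_j(\Xi)$ be the number of sets of heavy variables which contain $\Pi_j$ and have weight in $\Xi$. Such a set is *clean* if it contains neither $f$ nor $g$, no upper quarter, and no spur other than $R_j$. Put
$$\Xi_0=(\Theta+Z-W,\ \Theta],\qquad \Xi_1=(\Theta-W,\ \Theta+Z).$$

**Lemma 3.11** *(i) If $\Xi_0\subseteq\Xi\subseteq\Xi_1$, then at least $N_j(\Xi)/O(L^2)$ of the sets counted by $N_j(\Xi)$ are clean.*

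*(ii) For an absolute constant $C_0$, $N_j(\Xi_1)\le n^{C_0}N_{j'}(\Xi_0)$ whenever $j'\in\{j,j+1\}$ and $j'\le J$.*

*(iii) We have $N_J(\Xi_0)=N_J(\Xi_1)=1$. If there are $n'$ heavy variables, then $N_1(\Xi_0)\ge2^{n'-h}/O(\sqrt n)$.*

**Proof:** We use the following operation. Given a set whose weight exceeds $\Theta-3W$ and does not lie above $\Xi$, we *refill* it by adding random absent ordinary variables, one at a time, until its weight lies in $\Xi$. This takes $O(L^2)$ steps.

A set of weight below $\Theta+Z$ contains at most $(\frac12+O(n^{-\delta/2}))n$ ordinary variables and omits at least $(\frac12-O(n^{-\delta/2}))n$. So the probability of a given outcome, summed over all starting sets, is at most
$$\sum_{k\le O(L^2)}\big(1+O(n^{-\delta/2})\big)^k=O(L^2).$$
Hence any family of starting sets is at most $O(L^2)$ times as large as its family of possible outcomes.

(i) Let $N'$ count those sets which avoid $f$ and $g$. Deleting these two variables and refilling gives $N_j(\Xi)\le O(L^2)N'$.

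Let $S$ be an upper quarter or a spur other than $R_j$. In each of the $N'$ sets which contains $S$, replace $S$ by an arbitrary subset of itself, and refill. This shows that at most $O(L^2)2^{-|S|}N'$ of them contain $S$. The sum of $2^{-|S|}$ over all such $S$ is $O(n^{-\delta})$, so at least $N'/2$ sets are clean.

(ii) Given a set counted by $N_j(\Xi_1)$, remove $R_j$ and then insert $\Pi_{j'}$. This map is at most $2^{103L}$-to-one. It raises the weight by at most $(b+4)Z$, where $b=|B_{j+1}|$ if $j'=j+1$ and $b=0$ otherwise. If the new weight is at most $\Theta$, refill into $\Xi_0$.

Otherwise, delete random members outside $\Pi_{j'}$ until the weight is at most $\Theta$. This is possible because $a(\Pi_{j'})\le\Theta$. It takes at most $b+5$ steps, and it ends in $\Xi_0$ because no weight exceeds $3W/4$. Let $k$ be the number of chain variables outside $\Pi_j$.

If $k\le\sqrt m$, then $b\le200$, and each outcome has $n^{O(1)}$ origins.

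If $k>\sqrt m$, then before each deletion the members outside $\Pi_{j'}$ weigh more than $(k-100L-1)Z$. All but $O(L^3Z)$ of this weight comes from ordinary or ballast variables, so there are at least $k/3$ such members. The probabilities of a given outcome therefore sum to at most
$$\sum_{i\le b+5}(3n/k)^i\le(2m/k)^{4(b+5)}=n^{O(1)},$$
by the choice of block sizes. All the exponents here are absolute.

(iii) Every heavy variable weighs at least $Z$, so $\Pi_J$ is the only set counted at $j=J$.

The $n''=n'-h-1$ heavy variables outside $\Pi_1$ have total weight $2\Theta+O(W)$, and their squared weights sum to $O(nZ^2)$. Add them to $\Pi_1$ in random order. The running weight cannot jump over $\Xi_0$. By Chebyshev's inequality, with probability at least $\frac12$ it enters $\Xi_0$ after $n''/2+O(\sqrt n)$ steps. A given set of such a size is an initial segment with probability $O(\sqrt n\,2^{-n''})$, and the bound follows. $\square$

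We can now choose $\theta$. For $\tau\in\{\theta,\theta'\}$, put
$$\Xi^-(\tau)=(\tau-W,\ \tau-\xi],\qquad\Xi^+(\tau)=(\tau-W-\xi,\ \tau].$$
If $a(\hat x)=\tau$, the heavy part of $\hat x$ has weight in $\Xi^+(\tau)$. Conversely, a heavy set with weight in $\Xi^-(\tau)$, together with *any* set of light variables, is completed to weight $\tau$ by exactly one value of the counter.

By (6), at least $Z/3$ choices of $\theta$ put both $\theta$ and $\theta'$ in $[\Theta+\xi,\Theta+Z)$. For these, $\Xi_0\subseteq\Xi^-(\tau)\subseteq\Xi^+(\tau)\subseteq\Xi_1$. We claim that one of these choices satisfies
$$N_j(\Xi^+(\tau))\le3N_j(\Xi^-(\tau))\qquad\text{for all } j\text{ and both }\tau. \tag{11}$$
If (11) fails at $(j,\tau)$, then one of the two strips of $\Xi^+(\tau)\setminus\Xi^-(\tau)$ holds more sets than $\Xi^-(\tau)$. So either $N_j((\Theta+Z-W,y])$ more than doubles as $y$ rises from $\tau-\xi$ to $\tau$, or $N_j((y-W,\Theta])$ more than doubles as $y$ falls from $\tau$ to $\tau-\xi$.

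Both functions are monotone and lie between $N_j(\Xi_0)$ and $n^{C_0}N_j(\Xi_0)$. For each $j$, failure therefore occurs $O(L)$ times in each residue class modulo $\xi$. This excludes $O(\xi JL)=O(\xi n)=o(Z)$ choices, which proves the claim. We fix such a $\theta$.

**Proof of Proposition 3.1:** Put
$$N_j=N_j(\Xi^-(\theta))+N_j(\Xi^-(\theta')),\qquad\Delta_{j,u}=2^{(U-u)h}N_j,$$
and order the pairs $(j,u)$ lexicographically. Since $Uh\ge C_0L$, Lemma 3.11 shows that each $\Delta_{j,u}$ is at most $2^h$ times the next, and that the last is 2. Lowering an entry of $D$ cannot decrease $\chi(D)$. We need two estimates, both valid whatever the other entries are.

*Lowering $D_{j,u}$ by 1 increases $\chi$ by at most $\tilde O(\Delta_{j,u})$.* A newly caught set contains $\Pi_j$ and the first $u$ pads, and its dial shows exactly the new value of $D_{j,u}$. The selectors, small counters and margin variables can be chosen in $\tilde O(1)$ ways. Now use (11).

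*Lowering $D_{j,u}$ from $4^h-1$ to 1 increases $\chi$ by at least $4^h\Delta_{j,u}/O(L^2)$.* Take a clean set counted by $N_j$. Add the first $u$ pads, any subset of the other pads, the selector $y_u$, and any dial value from 1 to $4^h-2$. Complete the set with the counter. It contains no other spur or selector, so it is not caught while $D_{j,u}=4^h-1$. The corresponding example is therefore viable, by Lemma 3.10(ii). It is caught when $D_{j,u}=1$. Lemma 3.11(i) gives the count.

Since $2^h\ge n^\delta$, the whole range of each entry has a greater effect than a single step of the preceding entry.

Let $D^0$ be the programme with all entries $4^h-1$. Let $\Delta=4^h\Delta_{1,0}/O(L^2)$ be the lower bound above for the first entry, and let $0\le v\le\Delta$. Starting from $D^0$, take the entries in order, and lower each as far as possible subject to $\chi(D)-\chi(D^0)\le v$. By induction, the shortfall after an entry has been treated is at most the bound for one step of that entry. At the end it is $\tilde O(1)$.

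Put $M_n=M-\chi(D^0)$, so that $M_n\ge\Delta$. By (10), every number in $[M_n-\Delta,M_n]$ is within $n^{O(\delta)}$ of some $\sigma(t_D)$.

It remains to estimate $\Delta$ and $M_n$. Let $Q$ be the number of subsets of the heavy and light variables together. The variables not included are the counter, control and slack bits, so
$$2^nn^{-1-O(\delta)}\le Q\le2^nn^{-1-\delta}.$$
Lemma 3.11(iii) gives $\Delta\ge Qn^{-1/2-\delta}/\tilde O(1)$.

The heavy sets with weights in a half-open interval of length $Z$ form an antichain, as in [5]. So by Sperner's theorem there are $O(L^2Q/\sqrt n)$ central examples. There are only $n^{O(Y)}$ other ties. Hence $M_n\le\tilde O(Q/\sqrt n)$ and $\Delta\ge n^{-2\delta}M_n$, and the stated bounds follow. $\square$

### 3.6 Exact values

**Proof of Theorem 1.1:** Fix $\delta$ as in Proposition 3.1 and let $e$ be large. Let $n$ be the largest integer with $2^nn^{-3/2+3\delta}\le e$, and put $k=\lceil(e+n)/M_n\rceil$. Then $n^{3\delta}\le k\le n^{O(\delta)}$. Consequently
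$$v=(e+n)/k-4k-n^{C\delta}$$
lies in the interval of Proposition 3.1. Take a full $t\in H_n$ with $|\sigma(t)-v|\le n^{C\delta}$.

By Lemma 2.1(iii), there is a full hypothesis of $n+O(\delta\log n)$ variables whose specification number lies between $e+n-n^{O(\delta)}$ and $e+n$. Its excess lies between $e-n^{O(\delta)}$ and $e$. By Lemmas 2.2 and 2.1(ii), the deficit can be made up exactly with $O(\delta\log n)$ further variables. Since $\delta$ may be taken arbitrarily small,
$$\nu(e)\le\log e+\big(\tfrac32+o(1)\big)\log\log e .$$

Now let $n$ and $N$ be as in the theorem, and put $e=N-n-1$. For large $n$ we have $\nu(e)\le n$, by this estimate when $e$ is large and by Lemma 2.2 otherwise. Lemma 2.1(i) raises the number of variables to exactly $n$ without changing the excess. $\square$

## 4 Hypotheses with Large Specification Number

We use three known results.

* *Sauer's lemma* [13]. A family of subsets of an $N$-set which shatters no set of size $l$ has at most $\sum_{i<l}\binom Ni$ members.
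* *Sign patterns.* A list of $N$ linear forms on $\mathbf R^k$ takes at most $(2N+1)^k$ patterns of signs in $\{-,0,+\}$.
* *Antichains.* Order the subsets of $\{1,\dots,k\}$ so that a set increases when an element is added, or is replaced by a larger one. Stanley [14] showed that the largest antichain has size equal to the largest coefficient of $\prod_{i\le k}(1+x^i)$. By [12], this is $O(2^kk^{-3/2})$.

Let $n$ be large and $\sigma_n(t)\ge\rho2^n$, where $\rho\ge n^{-2}$. We may assume that $t$ is increasing. At the cost of a factor 2 in the count, we may replace $t(x)$ by $1-t(\mathbf 1-x)$, and so assume that the set $S^+$ of positive essential examples has at least $\rho2^{n-1}$ members. For each $x\in S^+$, fix a witness with weight-vector $w_x$.

A non-zero vector $v\in\{-1,0,1\}^n$ is *neutral* if $t(y)=t(y+v)$ whenever both are examples. If $v$ is not neutral, then $\langle w_x,v\rangle$ has the same non-zero sign for all $x$. Two variables belong to the same *class* if exchanging them leaves $t$ unchanged.

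**Lemma 4.1** *The number $c$ of classes is $O(\rho^{-2/3})$.*

**Proof:** Choose one variable from each of the $k\ge c-1$ classes of relevant variables. The corresponding unit vectors and their differences are not neutral. So these variables can be numbered to have positive, strictly increasing weights in every witness. When the other variables are fixed, the members of $S^+$ therefore form an antichain in the order above. Hence $\rho=O(k^{-3/2})$ if $k\ge1$. $\square$

Put $l=\lceil2\log n\rceil+2$, so that $|S^+|>2^{n-l}$.

**Lemma 4.2** *There are $O(\log n)$ members $x$ of $S^+$ with the following property. Every set of $10l$ variables contains the support of some $v\in\{-1,0,1\}^n$ for which the signs of $\langle w_x,v\rangle$, over these members, are not all equal.*

**Proof:** Every set of $l$ variables supports a neutral vector. Indeed, two members $x,x'$ of $S^+$ agree outside it, and $\langle w_x,x-x'\rangle<0<\langle w_{x'},x-x'\rangle$.

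Fix a set $A$ of $10l$ variables. Let $S'\subseteq S^+$ be a set of examples whose witnesses give the same signs to all vectors in $\{-1,0,1\}^n$ supported in $A$. Given an $l$-subset of $A$, take a neutral $v$ supported in it, oriented so that $\langle w_x,v\rangle\ge0$ for $x\in S'$. Then $x-v$ is never an example for $x\in S'$, since it would be another positive example at which the witness for $x$ is not positive.

So $S'$ shatters no $l$-subset of $A$. By Sauer's lemma it has at most $2^{5l}$ restrictions to $A$, and hence $|S'|\le2^{n-5l}\le2^{-4l}|S^+|$.

Choose $\lceil3\log n\rceil+1$ members of $S^+$ independently at random. The probability that they all give the same signs on $A$ is at most $n^{-12l}$, and there are at most $n^{10l}$ sets $A$. $\square$

**Proof of Theorem 1.2:** Number the variables so that each class is consecutive, and record the sizes of the classes. This takes $O(c\log n)$ bits.

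Let $V$ consist of the first $10l$ variables of each class, or the whole class if it is smaller. For each example given by Lemma 4.2, record the signs of $\langle w_x,v\rangle$ for all $v\in\{-1,0,1\}^n$ supported on at most $10l$ variables of $V$. There are $n^{O(l)}$ such forms, in dimension at most $10lc$. So this takes $O(c\log^4n)$ bits in all.

Every vector on which the recorded signs disagree is neutral, and so are its images under permutations of the variables within classes. Any set of $10l$ variables can be moved into $V$ by such a permutation. The record therefore determines a list of neutral vectors which includes one supported in each set of $10l$ variables.

Orient each listed vector so that subtracting it lowers the binary value of an example. Call an example *reduced* if no listed vector can be subtracted from it within the cube. Every example can be brought to a reduced one without changing the value of $t$. So $t$ is determined by the record and by its values on the reduced examples.

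The reduced examples shatter no set of $10l$ variables, and so number at most $(n+1)^{10l}$. By averaging, $t$ has a representation whose weights are constant on classes. Its values on the reduced examples are thus given by a sign pattern in dimension $c+1$, which takes $O(c\log^2n)$ further bits. With Lemma 4.1, this proves the first assertion.

For the second, take $\rho=C'n^{-3/2}\log^6n$ with $C'$ a large constant. Then at most $2^{n/2}$ values of $\sigma_n$ are at least $\rho2^n$, and at most $\rho2^n$ values are smaller. $\square$

## 5 Conclusions and Further Work

For large $n$, the specification numbers of $H_n$ fill an unbroken interval which starts at $n+1$ and has length $2^n/n^{3/2+o(1)}$. The total number of values is of the same order. So a proportion $n^{-1+o(1)}$ of the range which [2] allows for full hypotheses is actually used.

We have not determined the factor $n^{o(1)}$. In particular, we do not know whether the first missing value lies within a power of $\log n$, or even within a constant factor, of $2^n/n^{3/2}$. Our construction loses more than a power of $\log n$, and it requires $n$ to be very large in terms of $\varepsilon$. It would also be interesting to know how many values are taken by the specification numbers of polynomial threshold functions of a fixed degree.
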